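# Capacity Achieving Feedback Links for Gaussian Channels with Output Memory & Quadratic Cost: An $H^\infty$ Complement to the LQG Theory of Directed Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous, Kourtellaris and Loyka expressed the feedback capacity of multiple input multiple output Gaussian linear channels, under an average quadratic cost, through a Riccati equation and water-filling. Their encoder observes every output exactly and immediately. This paper determines how much of that feedback is needed. It treats time-invariant channels with finite output memory and nonsingular white Gaussian noise, at any budget above the least control cost.

A periodic linear feedback link, which may sample, delay or project the outputs, attains the full feedback capacity if and only if a gain inequality of $H^\infty$ type holds on the noise sequences that the link cannot see. If the inequality fails, no side link of finite information rate closes the gap. The same inequality defines a critical age $N\in\{1,2,\ldots,\infty\}$. The largest harmless feedback delay is $N$. The least fraction of time slots that must carry feedback, over all nonlinear, randomized and event-triggered schemes, is exactly $1/N$. Feedback is useless precisely when $N=\infty$, which holds above a finite budget for stable channels whose input matrix has full row rank. If $N<\infty$, the best digital link of $r$ nats per channel use loses between constant multiples of $e^{-2Nr}$ and $e^{-2Nr/m}$, where $m$ is the state dimension. These orders match for scalar first-order channels.

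## I. Introduction

Charalambous, Kourtellaris and Loyka [1] study the Gaussian Linear Channel Model (G-LCM)

$$B_i=CB_{i-1}+DA_i+V_i,\qquad \frac1n\sum_{i=0}^{n-1}\mathbf E\big\{A_i^TRA_i+B_{i-1}^TQB_{i-1}\big\}\le\kappa, \tag{1}$$

with inputs $A_i$, outputs $B_i$ and independent noise vectors $V_i\sim\mathcal N(0,K_V)$. Their main theorem [1, Theorem V.1] assumes stabilizability, detectability and time-invariant strategies. It shows that the feedback capacity is attained by $A_i=\Gamma B_{i-1}+Z_i$. Here $\Gamma$ is the Linear-Quadratic-Gaussian (LQG) control gain, and $Z_i$ is white Gaussian noise whose covariance $K_Z$ is found by water-filling. The capacity is

$$\mathcal C^{FB}(\kappa)=\frac12\log\frac{\det S}{\det K_V},\qquad S=DK_ZD^T+K_V. \tag{2}$$

This strategy uses every output, at infinite precision, one step after it occurs. Sampling, delaying or projecting the outputs generally raises the least control cost, so one might expect it to lower the capacity as well. Often it does not. The present paper gives necessary and sufficient conditions for (2) to remain the capacity under such weaker feedback.

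### A. Contributions

The results hold for time-invariant channels with any finite output memory, under Assumptions II.1. Detectability is not assumed, and the converses allow arbitrary codes.

i) **Linear links** (Theorem V.1). A periodic linear link attains (2) if and only if it satisfies an explicit gain condition. Full feedback always satisfies it, which recovers the capacity formula of [1]. A link that fails it has strictly smaller capacity, even with the help of any side link of finite information rate.

ii) **Delay and frequency of feedback** (Theorem V.2). A single number $N$, defined by finite matrix inequalities, is the largest harmless delay and the largest harmless sampling period. No scheme that sends feedback in a fraction less than $1/N$ of the slots attains (2). The question in [1] of whether feedback increases capacity is answered by one $H^\infty$ norm.

iii) **Digital links** (Theorem V.3). If $N<\infty$, the capacity loss at feedback rate $r$ is at least a constant times $e^{-2Nr}$. This order is attained for scalar first-order channels, stable or not.

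### B. Literature Review

Gaussian feedback capacity under an input power constraint is treated by Cover and Pombra [2], Kim [3], Sabag, Kostina and Hassibi [4], [5], and Fay and Sabag [6]. The convex program of [5] also covers a fixed feedback delay, subject to a detectability condition. Yanagi [7] determined when feedback increases the finite-block capacity of an additive colored noise channel. These works put no cost on the outputs.

With an output cost, Rips and Sabag [8] extend [1] to systems with a hidden state. They give a convex upper bound and prove it tight for scalar systems under nondegeneracy conditions. Their encoder still sees everything that the decoder sees. Chen and Gündüz [9] treat noiseless state observation and give a lower bound when the two terminals have different noisy observations. To the author's knowledge, the links that preserve (2) have not been characterized before. Control over rate-limited links, with no message to transmit, is studied in [10], [11].

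The closest idea is due to Permuter, Asnani and Weissman [12]. For certain finite-alphabet channels whose state is the previous output, they reproduce the optimal output law without feedback. Zhang, Chen and Wang [13] extend the conclusion to approximately memoryless surjective channels of that type. The direct part below also reproduces the output law.

Several tools are borrowed. The extension of contractions in Lemma III.1 is the argument of Arveson and Parrott [14], [15], and the resulting strategy has the form used in [2]. Lemma IV.1 is a version of the output approximation property of good codes [16]. Appendix B uses Tweedie's formula [17]. The quantizer and its Lyapunov function in Appendix C follow Nair and Evans [10].

### C. Discussion of Methodology and Main Results

*1) Realization of the output law.* For an encoder that wastes no input in the null space of $D$, the output law determines both the directed information and the cost. Any such encoder that reproduces the output law of the LQG strategy is therefore optimal. Over a linear link, this is a problem of completing a partly specified matrix to a contraction. Section III solves it under the gain condition.

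*2) Converse by curvature.* Once the feedback symbols are fixed, the output density of any code is a mixture of shifted noise densities. Its logarithm cannot be more concave than the logarithm of the noise density. If the gain condition fails, the optimal output law has a more concave logarithm along a direction that the link cannot see. Section IV turns this mismatch into a loss of relative entropy in each time window, and hence into a loss of rate.

*3) Application example.* Take the unstable scalar channel with $C=2$, $D=K_V=1$, $R=5$, $Q=4$. Its feedback capacity is $\frac12\log\frac{\kappa+5}{25}$ for $\kappa>20$. If only every second output is fed back, the least control cost rises from $20$ to $52$. Nevertheless, the capacity is unchanged if and only if $\kappa\ge52+8\sqrt{41}$ (Example V.1).

## II. Channel Models, Feedback Links and the Gain Condition

Logarithms are natural. Write $|x|_K^2=x^TKx$, $B^i=(B_0,\ldots,B_i)$ and $B_t^i=(B_t,\ldots,B_i)$. The density of $\mathcal N(0,K)$ is $\varphi_K$, and $\mathrm{KL}$ denotes relative entropy. A matrix is stable if its spectral radius is less than one. The letter $c$ denotes positive constants, which may change from line to line and do not depend on the block length or the code.

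### A. The Channel and Its LQG Strategy

**Definition II.1** (G-LCM with memory $M$). The outputs $B_i\in\mathbb R^p$ satisfy

$$B_i=\sum_{j=1}^MC_jB_{i-j}+DA_i+V_i,\qquad i=0,\ldots,n-1, \tag{3}$$

where $B_i=0$ for $i<0$, and $V_i\sim\mathcal N(0,K_V)$ is independent of $A_i$ and of all earlier variables. Put $m=Mp$ and $X_i=(B_{i-1},\ldots,B_{i-M})\in\mathbb R^m$. With $C$ the block companion matrix and $G=(I_p,0,\ldots,0)^T$,

$$X_{i+1}=CX_i+GY_i,\qquad Y_i=DA_i+V_i,\qquad B_i=G^TX_{i+1},\qquad X_0=0. \tag{4}$$

Thus $Y^i$ and $B^i$ are linear functions of each other. The cost constraint is

$$\sum_{i=0}^{n-1}\mathbf E\big\{|A_i|_R^2+|X_i|_Q^2\big\}\le n\kappa. \tag{5}$$

**Assumptions II.1.**

(a) $K_V\succ0$, $R\succ0$, $Q\succeq0$ and $D\neq0$.

(b) With $\bar D=GD$, the Riccati equation

$$P=Q+C^TPC-C^TP\bar D(R+\bar D^TP\bar D)^{-1}\bar D^TPC \tag{6}$$

has a positive semidefinite solution. The smallest one is denoted by $P$.

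(c) $\kappa>\kappa_{\min}:=\operatorname{tr}(G^TPGK_V)$.

The following facts of linear-quadratic control are standard [18]. The iterates $P_j$ of the right side of (6), started from $P_0=0$, increase to $P$. Under any strategy, the expected cost of the $j$ steps starting at time $t$ is at least $\mathbf E|X_t|_{P_j}^2$. Stabilizability of $(C,\bar D)$ implies (b). Define

$$\Psi=R+\bar D^TP\bar D,\qquad \Gamma=-\Psi^{-1}\bar D^TPC,\qquad C_\Gamma=C+\bar D\Gamma. \tag{7}$$

If $(C,\bar D)$ is stabilizable and $(Q^{1/2},C)$ is detectable, as in [1], then $C_\Gamma$ is stable.

Completing the square in (6) gives

$$|a|_R^2+|x|_Q^2+|Cx+\bar Da|_P^2=|x|_P^2+|a-\Gamma x|_\Psi^2. \tag{8}$$

Hence, for every strategy with finite second moments and every $k\le n$,

$$\sum_{i<k}\mathbf E\big\{|A_i|_R^2+|X_i|_Q^2\big\}+\mathbf E|X_k|_P^2=k\kappa_{\min}+\sum_{i<k}\mathbf E|A_i-\Gamma X_i|_\Psi^2. \tag{9}$$

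Let $K_V^{-1/2}D\Psi^{-1/2}=\sum_ls_lu_lw_l^T$ be a singular value decomposition with all $s_l>0$. Choose the water level $\mu$ so that $\sum_l(\mu-s_l^{-2})^+=\kappa-\kappa_{\min}$, and set

$$K_Z=\Psi^{-1/2}\Big(\sum_l(\mu-s_l^{-2})^+w_lw_l^T\Big)\Psi^{-1/2},\qquad S=DK_ZD^T+K_V.$$

Then $\operatorname{tr}(\Psi K_Z)=\kappa-\kappa_{\min}$ and

$$K_V^{-1/2}SK_V^{-1/2}=I+\sum_l(\mu s_l^2-1)^+u_lu_l^T. \tag{10}$$

It follows that

$$D^TS^{-1}D\preceq\Psi/\mu,\qquad p-\operatorname{tr}(S^{-1}K_V)=(\kappa-\kappa_{\min})/\mu. \tag{11}$$

Put $\mathcal C^*(\kappa)=\frac12\log(\det S/\det K_V)$, which is positive. The *LQG strategy* is $A_i^*=\Gamma X_i^*+Z_i$, with independent $Z_i\sim\mathcal N(0,K_Z)$. It satisfies (5), by (9).

### B. Feedback Links

**Definition II.2** (Links and codes). A *link* is a sequence of stochastic kernels $\mathsf k_i(df_i|y^i,f^{i-1})$ on Borel spaces. After slot $i$ the encoder receives $F_i$, whose law given all earlier variables is $\mathsf k_i(\cdot|Y^i,F^{i-1})$. A *code* has a message $W$ uniform on a finite set, inputs $A_i=a_i(W,F^{i-1})$ satisfying (5), and a decoder that may use $(B^{n-1},F^{n-1})$. Three classes are considered.

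(a) $\mathrm{Lin}(H)$ is the periodic linear link $F_i=F_i':=\sum_{j\le i}H_{i,j}B_j$, where $H_{i+\tau,j+\tau}=H_{i,j}$ for some $\tau\ge1$. In $\mathrm{Lin}(H,r)$ one has $F_i=(F_i',F_i'')$, and the side link $F''$ is restricted only by

$$\sum_{i<n}I(Y^i;F_i''|W,F^{i-1})\le nr. \tag{12}$$

(b) $\mathrm{Int}(\alpha)$ consists of the intermittent links. They have a silence symbol $\varnothing$ and satisfy $\sum_{i<n}\mathbf P(F_i\ne\varnothing)\le n\alpha$. The other symbols are unrestricted.

(c) $\mathrm{Dig}(r)$ consists of the digital links. Each $F_i$ lies in a fixed finite set $\mathbb F_i$, and $\sum_{i<n}\log|\mathbb F_i|\le nr$.

The capacity $\mathcal C(\kappa;\mathcal L)$ of a class $\mathcal L$ is the supremum of the rates achievable with vanishing average error probability, the link being chosen together with the code. It is zero if no rate is achievable. The full link $F_i=B_i$ has capacity $\mathcal C^{FB}(\kappa)$. A class is *capacity achieving* if its capacity equals $\mathcal C^{FB}(\kappa)$.

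Giving $F^{n-1}$ to the decoder strengthens the converses. All decoders constructed below use $B^{n-1}$ alone.

### C. The Gain Condition

For a sequence $v=(v_0,\ldots,v_{L-1})$ in $\mathbb R^p$, define

$$x_0=0,\quad x_{j+1}=Cx_j+Gv_j,\quad (Tv)_j=v_j-D\Gamma x_j,\quad \mathcal H_jv=\sum_{l\le j}H_{j,l}G^Tx_{l+1}. \tag{13}$$

The matrix $T$ is block lower triangular with identity diagonal blocks. It is the return difference of the regulator, seen from the noise input. The vector $\mathcal H_jv$ is the linear feedback symbol at time $j$ when $Y=v$. Write $\|v\|_V^2=\sum_j|v_j|^2_{K_V^{-1}}$ and $\|v\|_S^2=\sum_j|v_j|^2_{S^{-1}}$.

**Definition II.3** (Gain condition and critical age). A sequence $v$ of length $L$ is *unseen* by $H$ if $\mathcal H_jv=0$ for $0\le j\le L-2$. The link $H$ satisfies the *gain condition* if

$$\|Tv\|_S\le\|v\|_V \tag{14}$$

for every unseen sequence of every length. The *critical age* $N=N(\kappa)$ is the supremum of those $L$ for which (14) holds for all sequences of length $L$.

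Since $S\succeq K_V$, one has $N\ge1$. Prefixing zeros to $v$ changes neither side of (14). Hence (14) holds for all sequences of length $L$ if and only if $L\le N$. For each $L$ this is a semidefiniteness test on one $Lp\times Lp$ matrix.

## III. Realization of the Optimal Output Distribution over Linear Links

**Lemma III.1** (Realization). Suppose that (14) holds for all sequences of length at most $n$ that are unseen by $H$. Then there are a strictly block lower triangular matrix $\Phi$ and a centered Gaussian vector $\Xi\in\mathbb R^{np}$, independent of $V=V^{n-1}$, with the following properties.

(a) Almost surely, $(\Phi V)_i$ and $\Xi_i$ lie in the range of $D$. Under any strategy, $(\Phi V)_i$ is a linear function of $A^{i-1}$ and $F_0',\ldots,F_{i-1}'$.

(b) With $D^\#=R^{-1}D^T(DR^{-1}D^T)^\dagger$, where $\dagger$ is the pseudoinverse, the strategy

$$A_i=D^\#\big((\Phi V)_i+\Xi_i\big) \tag{15}$$

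gives $Y=(I+\Phi)V+\Xi$. Its outputs have the same law as those of the LQG strategy, and $\mathbf E|A_i|_R^2\le\mathbf E|A_i^*|_R^2$ for each $i$.

*Proof.* Let $\mathcal U_i=\{v\in\mathbb R^{np}:\mathcal H_jv=0\text{ for all }j<i\}$. These subspaces decrease with $i$. If $v\in\mathcal U_i$, then $(v_0,\ldots,v_i)$ is unseen, so

$$\sum_{j\le i}|(Tv)_j|_{S^{-1}}^2\le\|v\|_V^2\qquad(v\in\mathcal U_i).$$

The first step is to construct linear maps $\Omega_i:\mathbb R^{np}\to\mathbb R^p$ such that

$$\Omega_iv=(Tv)_i\ \text{ on }\mathcal U_i,\qquad \sum_{j\le i}|\Omega_jv|_{S^{-1}}^2\le\|v\|_V^2\ \text{ on }\mathbb R^{np}.$$

Suppose that $\Omega_j$ is defined for $j<i$. The form $\|v\|_V^2-\sum_{j<i}|\Omega_jv|_{S^{-1}}^2$ is nonnegative, so it equals $|\Lambda v|^2$ for some matrix $\Lambda$. For $u\in\mathcal U_i$ one has $\Omega_ju=(Tu)_j$ for all $j<i$, and therefore $|(Tu)_i|_{S^{-1}}\le|\Lambda u|$.

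Given $v$, choose $u\in\mathcal U_i$ such that $\Lambda u$ is the orthogonal projection of $\Lambda v$ onto $\Lambda\mathcal U_i$, and set $\Omega_iv=(Tu)_i$. The last inequality shows that this value does not depend on the choice of $u$. The map is linear, equals $(Tv)_i$ on $\mathcal U_i$, and satisfies $|\Omega_iv|_{S^{-1}}\le|\Lambda u|\le|\Lambda v|$. This completes the induction.

Let $\Omega$ have block rows $\Omega_i$, and put $\mathbf K=I_n\otimes K_V$ and $\mathbf S=I_n\otimes S$. The matrix $\mathbf S^{-1/2}\Omega\mathbf K^{1/2}$ is a contraction, so $\Omega\mathbf K\Omega^T\preceq\mathbf S$. Define

$$\Phi=T^{-1}(\Omega-T),\qquad \operatorname{Cov}\Xi=T^{-1}(\mathbf S-\Omega\mathbf K\Omega^T)T^{-T}.$$

Since $T^{-1}$ is block lower triangular, block row $i$ of $\Phi$ vanishes on $\mathcal U_i$. It therefore factors through $(\mathcal H_0,\ldots,\mathcal H_{i-1})$. In particular $\Phi$ is strictly block lower triangular, and $(\Phi Y)_i$ is a linear function of $F_0',\ldots,F_{i-1}'$. As $V_j=Y_j-DA_j$, this proves the second claim of (a).

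Put $U=\Phi V+\Xi$. Then $U+V$ has covariance $T^{-1}\mathbf ST^{-T}$. The sequence $Y^*$ of the LQG strategy has the same covariance, because $(TY^*)_i=DZ_i+V_i$. Both $U_i$ and $DA_i^*$ are independent of $V_i$. Comparing diagonal blocks therefore gives $\operatorname{Cov}U_i=\operatorname{Cov}(DA_i^*)$. Hence both independent summands of $U_i$ lie in the range of $D$ almost surely.

On that range $DD^\#$ is the identity, so (15) gives $Y=U+V$. Finally, $A_i$ has the law of $D^\#DA_i^*$, and $D^\#D$ is an orthogonal projection for the norm $|\cdot|_R$. This proves the cost inequality. ∎

**Lemma III.2** (Random coding). For each $n$, let $\Xi,\tilde V\in\mathbb R^{np}$ be independent centered Gaussian vectors with

$$\det\operatorname{Cov}\tilde V=(\det K_V)^n,\qquad \det\operatorname{Cov}(\Xi+\tilde V)=(\det S)^n.$$

Fix $\eta\in(0,1)$ and a rate below $\mathcal C^*(\kappa)+\frac p2\log(1-\eta)$. Draw the codewords as independent copies of $\sqrt{1-\eta}\,\Xi$, and let the decoder observe the codeword plus $\tilde V$. Then the error probability, averaged over codebooks, tends to zero.

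*Proof.* The covariance of the observation dominates $(1-\eta)\operatorname{Cov}(\Xi+\tilde V)$. The information density $\imath$ thus has mean at least $n\mathcal C^*(\kappa)+\frac{np}2\log(1-\eta)$. It differs from its mean by half the difference of two $\chi^2_{np}$ variables, so its variance is at most $2np$. By Shannon's bound [19], a random code with $K$ words has mean error at most $\mathbf P(\imath\le\log K+\sqrt n)+e^{-\sqrt n}$. Chebyshev's inequality finishes the proof. ∎

## IV. Output Distributions of Arbitrary Codes

Fix any link and code, and let $\mathcal G_i=\sigma(Y^{i-1},F^{i-1})$. Let $g_i$ be the conditional density of $Y_i$ given $\mathcal G_i$. Define

$$g_i^*(y)=\varphi_S(y-D\Gamma X_i),\qquad \delta_i=\mathbf E\,\mathrm{KL}(g_i\|g_i^*),\qquad I_i=I(W;Y_i|\mathcal G_i).$$

The link kernels do not involve $W$, so $I(W;Y^{n-1},F^{n-1})=\sum_{i<n}I_i$.

**Lemma IV.1** (Output divergence reduces the rate). There is an index $k\le n$, with $n-k=O(\sqrt n)$, such that

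$$\sum_{i<n}I_i+\sum_{i<k}\delta_i\le n\mathcal C^*(\kappa)+O(\sqrt n\log n). \tag{16}$$

The implied constants do not depend on the link or the code.

*Proof.* See Appendix A. ∎

By Fano's inequality, no class has capacity above $\mathcal C^*(\kappa)$. Moreover, if all codes of a class satisfy $\sum_{i<k}\delta_i\ge n\gamma-o(n)$, then its capacity falls short of $\mathcal C^*(\kappa)$ by at least $\min\{\gamma,\mathcal C^*(\kappa)\}$.

Lower bounds on the $\delta_i$ come from windows of fixed length $L$. Condition on $\mathcal G_t$. Let $y$ denote the value of $Y_t^{t+L-1}$ and $f$ the value of $F_t^{t+L-2}$. Let $\mathsf k(df|y)$ be the composition of the link kernels in the window. For every pair $(y,f)$, whether or not it can occur, put

$$\begin{aligned}g_f(y)&=\sum_w\mathbf P(W=w|\mathcal G_t)\prod_{j<L}\varphi_{K_V}\big(y_j-Da_{t+j}(w,F^{t-1},f^{j-1})\big),\\ g^*(y)&=\prod_{j<L}\varphi_S\big((Ty)_j-D\Gamma C^jX_t\big),\qquad \ell_f(y)=\log\frac{g_f(y)}{g^*(y)}.\end{aligned} \tag{17}$$

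The conditional law of the window is $\mathbb P(dy,df)=g_f(y)\,\mathsf k(df|y)\,dy$. Define also the probability measure $\mathbb Q(dy,df)=g^*(y)\,\mathsf k(df|y)\,dy$. Then $d\mathbb P/d\mathbb Q=e^\ell$. With $\Delta_t=\mathrm{KL}(\mathbb P\|\mathbb Q)$, the chain rule gives

$$\mathbf E\Delta_t=\sum_{i=t}^{t+L-1}\delta_i. \tag{18}$$

**Lemma IV.2** (Windows with a violating direction). Let $v$ have length $L$, with $\|v\|_V=1$ and $b:=\|Tv\|_S^2>1$. There are $c_0,c_1>0$, depending only on $b$, such that the following hold for almost every past and all $0<\epsilon\le1$.

(a) $\mathbb P(|\ell|>\epsilon)\le3\Delta_t/\epsilon^2$.

(b) For every $f$ and every line parallel to $v$, the set $\{|\ell_f|\le\epsilon\}$ has probability at most $c_0\sqrt\epsilon$ under $g^*$ conditioned on that line.

(c) If $f$ takes at most $J$ values, then $\Delta_t\ge c_1J^{-2}$.

*Proof.* See Appendix B. ∎

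## V. Characterizations of Capacity Achieving Feedback Links

### A. Linear Links and Side Links

**Theorem V.1** (Capacity achieving linear links). Let Assumptions II.1 hold.

(a) $\mathcal C^{FB}(\kappa)=\mathcal C^*(\kappa)$.

(b) For every periodic linear link $H$, the following are equivalent:

&emsp;i) $H$ satisfies the gain condition;

&emsp;ii) $\mathrm{Lin}(H)$ is capacity achieving;

&emsp;iii) $\mathrm{Lin}(H,r)$ is capacity achieving for some $r<\infty$.

*Proof.* The equivalences are first proved with $\mathcal C^*$ in place of $\mathcal C^{FB}$.

i) ⇒ ii). Take $\Phi$ and $\Xi$ from Lemma III.1 and fix $\eta\in(0,1)$. Draw the codewords as in Lemma III.2. To send a codeword $\xi$, use (15) with $\xi$ in place of $\Xi$. The decoder obtains $Y=\xi+(I+\Phi)V$. Since $\det(I+\Phi)=\det T=1$, Lemma III.2 applies.

The expected total cost of sending $\xi$ is $J_0+J_1(\xi)$, where $J_1$ is a nonnegative quadratic form. Lemma III.1(b) gives $J_0+\mathbf EJ_1(\Xi)\le n\kappa$. The codebook average of $J_1$ has mean $(1-\eta)\mathbf EJ_1(\Xi)$. By Markov's inequality, the codebook satisfies (5) with probability at least $\eta$. Some such codebook has error at most $1/\eta$ times the mean error, which tends to zero. Letting $\eta\to0$ shows that every rate below $\mathcal C^*(\kappa)$ is achievable.

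ii) ⇒ iii). Use a constant side link.

iii) ⇒ i). Suppose that an unseen $v$ of length $L$ violates (14), and scale it so that $\|v\|_V=1$. Fix $r<\infty$ and a code for $\mathrm{Lin}(H,r)$. With $k$ from Lemma IV.1, consider the disjoint windows of length $L$ that start at multiples of $\tau L$ and lie before time $k$. There are $(1+o(1))n/(\tau L)$ of them. By periodicity, moving $y$ along $v$ leaves the linear part of $f$ unchanged in each window.

In one window, given $\mathcal G_t$, define a law $\tilde{\mathbb Q}$ as follows. Draw $y$ from $g^*$. Compute the linear symbols $f_j'$ from $y$. Draw each side symbol $f_j''$ from its $\mathbb P$-conditional law given $f^{j-1}$ alone. Under $\tilde{\mathbb Q}$, the law of $f$ given $y$ depends only on the line $y+\mathbb Rv$. Lemma IV.2(b) therefore gives

$$\tilde{\mathbb Q}(|\ell|\le\epsilon)\le c_0\sqrt\epsilon.$$

For $c_0\sqrt\epsilon<1$, the data processing inequality applied to this event yields

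$$\mathbb P(|\ell|\le\epsilon)\le\frac{\mathrm{KL}(\mathbb P\|\tilde{\mathbb Q})+\log2}{\log(1/(c_0\sqrt\epsilon))}. \tag{19}$$

The chain rule, taken in temporal order, gives

$$\mathbf E\,\mathrm{KL}(\mathbb P\|\tilde{\mathbb Q})=\sum_{i=t}^{t+L-1}\delta_i+\sum_{i=t}^{t+L-2}I(Y_t^i;F_i''|Y^{t-1},F^{i-1}).$$

By adjoining $W$ to $Y_t^i$, each term of the last sum is at most

$$I(W;F_i|Y^{t-1},F^{i-1})+I(Y^i;F_i''|W,F^{i-1}).$$

The first of these terms sum to $I(W;F_t^{t+L-2}|\mathcal G_t)$, which is at most $\sum_{i=t}^{t+L-1}I_i$. By (12) and (16), the average of $\mathbf E\,\mathrm{KL}(\mathbb P\|\tilde{\mathbb Q})$ over the windows is thus at most $\tau L(\mathcal C^*(\kappa)+r)+o(1)$.

Choose $\epsilon>0$, independently of $n$ and of the code, so small that the averaged expectation of the right side of (19) is at most $1/2$ for large $n$. Lemma IV.2(a) then shows that the average of $\mathbf E\Delta_t$ is at least $\epsilon^2/6$. By (18),

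$$\sum_{i<k}\delta_i\ge\frac{n\epsilon^2}{6\tau L}-o(n).$$

Hence $\mathcal C(\kappa;\mathrm{Lin}(H,r))<\mathcal C^*(\kappa)$.

It remains to prove (a). A sequence unseen by the full link vanishes except in its last entry. For such a sequence (14) follows from $S\succeq K_V$. Thus the full link has capacity $\mathcal C^*(\kappa)$. ∎

**Remark V.1** (Scope of Theorem V.1).

(a) Condition (12) holds when the receiver codes arbitrarily over a memoryless return channel of capacity $r$.

(b) It also holds, with $r$ independent of the code, for a sensor $F_i''=H''X_{i+1}+V_i''$ with independent, nonsingular white Gaussian noise. Given $(W,F^{i-1})$, the effect of the inputs on $F_0'',\ldots,F_i''$ can be subtracted. By the Cayley–Hamilton theorem, what remains at time $i$ is a linear function of its own past plus a moving average of bounded length of the noises. So $h(F_i''|W,F^{i-1})-h(V_i'')$ is bounded. Consequently, whether a time-invariant linear sensor with white Gaussian noise is capacity achieving depends only on its noiseless components.

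(c) A fixed initial state $X_0\ne0$, known to both terminals, adds $|X_0|_P^2$ to the right side of (9). Adding $\Gamma C_\Gamma^iX_0$ to the inputs leaves $A_i-\Gamma X_i$ unchanged. The theorems of this section therefore hold for such a state when the right side of (5) is read as $n\kappa+O(1)$.

### B. Delayed and Intermittent Links

**Theorem V.2** (Critical age and least feedback frequency). Let Assumptions II.1 hold, and read $1/\infty$ as $0$.

(a) Let $d\ge1$. The delayed link $F_i=B_{i+1-d}$ is capacity achieving if and only if $d\le N$. The same is true of the sampled link, which sends $X_{i+1}$ when $d$ divides $i+1$ and is otherwise silent.

(b) $\mathrm{Int}(\alpha)$ is capacity achieving if and only if $\alpha\ge1/N$. For $0\le\alpha<1/N$ its loss is at least $c(1-N\alpha)^5$, with $c>0$ independent of $\alpha$.

(c) The following are equivalent:

&emsp;i) $N=\infty$;

&emsp;ii) the capacity without feedback equals $\mathcal C^{FB}(\kappa)$;

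&emsp;iii) $\mathrm{Lin}(0,r)$, the class of all links of information rate at most $r$, is capacity achieving for some $r<\infty$;

&emsp;iv) the rational matrix

$$S^{-1/2}\big(I-D\Gamma(zI-C)^{-1}G\big)K_V^{1/2} \tag{20}$$

has no pole in $|z|\ge1$ and has norm at most one on $|z|=1$.

*Proof.* (a) For both links, every sequence of length $d$ is unseen, so the gain condition forces $d\le N$. Conversely, let $d\le N$. A sequence unseen by the delayed link vanishes outside its last $d$ entries, so it satisfies (14). A sequence unseen by the sampled link splits into pieces of length at most $d$, each starting from the zero state. The squares of both sides of (14) add over these pieces, so (14) again holds. Now apply Theorem V.1.

(c) For $H=0$ every sequence is unseen, so Theorem V.1 gives the equivalence of i), ii) and iii). The matrices $(I_L\otimes S)^{-1/2}T(I_L\otimes K_V)^{1/2}$ are the finite sections of the causal convolution with transfer function (20). They are all contractions exactly when this convolution is a contraction on $\ell^2$. Its operator norm is the $H^\infty$ norm of (20), so i) and iv) are equivalent.

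(b) Sufficiency follows from (c) if $N=\infty$, and from the sampled link with $d=N$ otherwise.

Suppose $N<\infty$ and $\alpha<1/N$. Some $v$ of length $L=N+1$ violates (14). A window of this length has $N$ feedback slots. Let $f_\varnothing$ be the silent sequence. On $\{|\ell|\le\epsilon\}$ one has $d\mathbb P/d\mathbb Q\le3$. Lemma IV.2(a), (b) therefore give

$$\mathbb P(f=f_\varnothing)\le3\Delta_t/\epsilon^2+3c_0\sqrt\epsilon.$$

The expectation of the left side is at least $1-\sum_{i=t}^{t+N-1}\mathbf P(F_i\ne\varnothing)$. Summing over $0\le t\le k-L$ and using (18),

$$n(1-N\alpha)-o(n)\le\frac{3L}{\epsilon^2}\sum_{i<k}\delta_i+3nc_0\sqrt\epsilon.$$

One may assume $c_0\ge1$. The choice $\sqrt\epsilon=(1-N\alpha)/(6c_0)$ gives $\sum_{i<k}\delta_i\ge cn(1-N\alpha)^5-o(n)$. Lemma IV.1 completes the proof. ∎

**Remark V.2** (Optimality of periodic sampling). The class $\mathrm{Int}(\alpha)$ lets the receiver choose its transmission times from the data, convey information by silence, and send the whole output history in one symbol. None of these lowers the frequency required for capacity below that of periodic state sampling.

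### C. Digital Links

**Theorem V.3** (Capacity loss at finite feedback rate). Let Assumptions II.1 hold and let $N<\infty$. There are $c',c''>0$, depending only on the channel, the cost and $\kappa$, such that for all $r\ge0$,

$$c'e^{-2Nr}\ \le\ \mathcal C^{FB}(\kappa)-\mathcal C(\kappa;\mathrm{Dig}(r))\ \le\ c''e^{-2Nr/m}. \tag{21}$$

In particular, if $M=p=1$, the loss has exact order $e^{-2Nr}$.

*Proof.* Take a violating sequence of length $L=N+1$. In the window starting at $t$, the feedback takes at most $J_t=\prod_{i=t}^{t+N-1}|\mathbb F_i|$ values, and $\sum_t\log J_t\le Nnr$. By (18), Lemma IV.2(c) and Jensen's inequality,

$$L\sum_{i<k}\delta_i\ge c_1\sum_{t=0}^{k-L}J_t^{-2}\ge c_1ne^{-2Nr}(1-o(1)).$$

Lemma IV.1 gives the lower bound. The upper bound is proved in Appendix C. ∎

### D. Dependence on the Budget

**Corollary V.1** (Finite thresholds). Let Assumptions II.1 hold.

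(a) $N(\kappa)$ is nondecreasing. A periodic linear link that is capacity achieving at one budget is so at every larger budget.

(b) Suppose $\operatorname{rank}D=p$. If $(H_0,C)$ is detectable and $d\ge0$, the delayed partial observation $F_i=H_0X_{i+1-d}$ is capacity achieving for all sufficiently large $\kappa$. If $C$ is stable, then $N(\kappa)=\infty$ for all sufficiently large $\kappa$.

(c) Suppose $\operatorname{rank}D=p$, $C_\Gamma$ is stable, and $C$ has spectral radius $\rho>1$. Then $N(\kappa)$ is finite, and $N(\kappa)\sim\log\kappa/(2\log\rho)$ as $\kappa\to\infty$.

*Proof.* (a) By (10), $S$ is nondecreasing in $\kappa$, while $T$ does not depend on $\kappa$.

(b) For large $\kappa$, (10) gives $S=\mu D\Psi^{-1}D^T$ with $\mu\sim\kappa/p$. So all eigenvalues of $S$ are of order $\kappa$. Choose $K$ with $C-KH_0$ stable. For an unseen sequence of length $L$,

$$x_{j+1}=(C-KH_0)x_j+Gv_j\qquad(0\le j\le L-1-d).$$

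At most $d$ further steps remain. Hence $\sum_j|x_j|^2\le c|v|^2$ and $|Tv|\le c|v|$, uniformly in $L$. Thus (14) holds for large $\kappa$. If $C$ is stable, take $H_0=0$.

(c) Write $T_L$ for $T$ at length $L$. Then $\|T_L\|\le1+c\sum_{j<L}\|C^j\|=\rho^{L+o(L)}$. For a lower bound, note that $x_{j+1}=C_\Gamma x_j+G(Tv)_j$, so $|x_L|\le c|T_Lv|$. Let $w^*$ be a left eigenvector of $C$ for an eigenvalue of modulus $\rho$. Then $w^*G\ne0$, since otherwise $C_\Gamma$ would have the same eigenvalue. Taking $v=(v_0,0,\ldots,0)$ with $w^*Gv_0\ne0$ gives $\|T_L\|\ge c\rho^L$. So $N(\kappa)<\infty$. For large $\kappa$, the maximum of $\|T_Lv\|_S/\|v\|_V$ is within constant factors of $\|T_L\|/\sqrt\kappa$. Comparing it with one gives the asymptotic formula. ∎

**Example V.1** (Scalar first-order channel). Let all quantities in (1) be scalar. Then $\kappa_{\min}=PK_V$ and $S=(RK_V+D^2\kappa)/\Psi$. Summing (8) with $a=v_j/D$ gives

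$$\Psi|Tv|^2=R|v|^2+D^2\Big(Q\sum_{j<L}x_j^2+Px_L^2\Big).$$

Hence $N(\kappa)\ge L$ if and only if, for all $x_1,\ldots,x_L$ and with $x_0=0$,

$$Q\sum_{j=1}^{L-1}x_j^2+Px_L^2\le\frac{\kappa}{K_V}\sum_{j=0}^{L-1}(x_{j+1}-Cx_j)^2. \tag{22}$$

(a) *Let $Q>0$ and $|C|<1$.* Feedback increases capacity if and only if

$$\kappa_{\min}<\kappa<\frac{QK_V}{(1-|C|)^2}.$$

Indeed, the zero input shows that $P\le Q/(1-C^2)$. Extending $v$ by zeros, the left side of (22) is then at most $Q\sum_{j\ge1}x_j^2\le Q(1-|C|)^{-2}|v|^2$. This gives $N=\infty$ at and above the threshold. Below it, (22) fails for large $L$ with $x_j=(\pm1)^j$, $j\ge1$, the sign being that of $C$.

(b) *Let $Q>0$ and $|C|\ge1$.* The sequence $v=(1,0,\ldots,0)$ violates (22) for large $L$. So $N<\infty$ at every budget, and every link of finite information rate loses capacity.

For $C=2$, $D=K_V=1$, $R=5$, $Q=4$, one finds $P=20$, $\Psi=25$ and $\Gamma=-8/5$. At $L=2$ the left side of (22) is $4v_0^2+20(2v_0+v_1)^2$, whose largest eigenvalue is $52+8\sqrt{41}$. By (9), sampling with period two adds $\Psi\Gamma^2/2=32$ to the least control cost. These are the values quoted in Section I-C.

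(c) *Let $Q=0$.* Then $P=0$ and $T=I$. For every $C$, the capacity is $\frac12\log(1+D^2\kappa/(RK_V))$ with or without feedback. For $|C|>1$ detectability fails, and the scalar example of [1] gives a smaller value. That value comes from the stabilizing root of (6), and so builds in closed-loop stability, which (5) alone does not require.

## VI. Conclusion

For time-invariant Gaussian linear channels with output memory and quadratic cost, LQG control gives the value of the feedback capacity, and a gain inequality gives the feedback needed to attain it. The inequality decides which periodic linear links are capacity achieving, with or without a side link of finite information rate. It also gives the largest harmless delay and the least frequency of feedback.

Three problems are not settled here. The capacity of a link that fails the inequality is shown to be strictly smaller but is not computed. The exponents in (21) differ when $m>1$. Systems with a state hidden from the decoder, as in [8], are not covered, because their cost is in general not determined by the output law.

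## Appendix

### A. Proof of Lemma IV.1

The kernels of the matrices $P_j$ decrease, and their intersection is $\ker P$. So $\ker P_{j_0}=\ker P$ for some $j_0\ge1$, and then $P\preceq cP_{j_0}$. The quantity $\mathbf E|X_t|^2_{P_{j_0}}$ is at most the expected cost of slots $t,\ldots,t+j_0-1$. Thus (5) gives

$$\sum_{t=0}^{n-j_0}\mathbf E|X_t|_P^2\le cj_0n\kappa.$$

Among the last $\lceil\sqrt n\rceil$ indices of this sum there is a $k$ with $\mathbf E|X_k|_P^2=O(\sqrt n)$.

Given $W$ and $\mathcal G_i$, the density of $Y_i$ is $\varphi_{K_V}(y-DA_i)$. Using this, the independence of $V_i$ from $(A_i,X_i)$, and (11),

$$\begin{aligned}I_i+\delta_i&=\mathbf E\log\frac{\varphi_{K_V}(V_i)}{\varphi_S\big(D(A_i-\Gamma X_i)+V_i\big)}\\&=\mathcal C^*(\kappa)-\tfrac12\big(p-\operatorname{tr}(S^{-1}K_V)\big)+\tfrac12\mathbf E|D(A_i-\Gamma X_i)|_{S^{-1}}^2\\&\le\mathcal C^*(\kappa)+\frac1{2\mu}\Big(\mathbf E|A_i-\Gamma X_i|_\Psi^2-\kappa+\kappa_{\min}\Big).\end{aligned}$$

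Sum over $i<k$ and apply (9) and (5):

$$\sum_{i<k}(I_i+\delta_i)\le k\mathcal C^*(\kappa)+\frac{(n-k)\kappa+\mathbf E|X_k|_P^2}{2\mu}\le n\mathcal C^*(\kappa)+O(\sqrt n).$$

For each of the remaining $O(\sqrt n)$ indices, $\mathbf E|A_i|_R^2\le n\kappa$. The Gaussian maximum entropy bound then gives $I_i\le h(Y_i)-h(V_i)=O(\log n)$. This proves (16). ∎

### B. Proof of Lemma IV.2

(a) Both densities in (17) are positive, so $\mathbf E_{\mathbb P}e^{-\ell}=1$. Therefore $\Delta_t=\mathbf E_{\mathbb P}\{\ell-1+e^{-\ell}\}$. The integrand is nonnegative, and it is at least $\epsilon^2/3$ when $|\ell|>\epsilon$. This proves (a).

(b) Fix $f$ and $y$, and let $\psi(u)=\ell_f(y+uv)$. Since $\|v\|_V=1$, the function $\log g_f(y+uv)+u^2/2$ is the logarithm of a sum of exponentials of affine functions of $u$. It is therefore convex. The function $\log g^*(y+uv)+bu^2/2$ is affine. Hence $\psi''\ge b-1$. Also, under $g^*$ conditioned on the line, $u$ is Gaussian with variance $1/b$, so its density is at most $\sqrt b$.

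For $\theta>0$, each of the sets $\{\psi'\ge\theta\}$ and $\{\psi'\le-\theta\}$ is an interval on which $\psi$ is monotone. Consequently,

$$\operatorname{Leb}\{|\psi|\le\epsilon,\ |\psi'|\ge\theta\}\le\frac{4\epsilon}\theta,\qquad \operatorname{Leb}\{|\psi'|<\theta\}\le\frac{2\theta}{b-1}. \tag{23}$$

Taking $\theta=\sqrt\epsilon$ proves (b).

(c) Let $\ell'$ be the derivative of $\ell_f(y)$ along $v$, with $f$ held fixed. The variable $\xi=\sum_jv_j^TK_V^{-1}V_{t+j}$ is standard normal given $\mathcal G_t$. The posterior of $W$ given the past and $(y,f)$ is proportional to the summands of $g_f(y)$. Differentiating (17) thus gives

$$\partial_v\log g_f(y)=-\hat\xi,\qquad \hat\xi=\mathbf E\{\xi\,|\,\mathcal G_t,y,f\}.$$

In particular $\mathbf E_{\mathbb P}|\hat\xi|\le\sqrt{2/\pi}$. On the other hand, $\zeta=-\partial_v\log g^*(y)$ has law $\mathcal N(0,b)$ under $\mathbb Q$, and $\ell'=\zeta-\hat\xi$.

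Since $b>1$, there are $\lambda,\theta>0$, depending only on $b$, such that

$$\mathbf E_{\mathbb Q}\min\{|\zeta|,\lambda\}=\sqrt{2/\pi}+3\theta.$$

Pointwise, $\min\{|\zeta|,\lambda\}\le|\hat\xi|+\theta+\lambda\mathbf 1\{|\ell'|\ge\theta\}$. Take expectations under $\mathbb P$, and use Pinsker's inequality on the left side. This gives

$$\mathbb P(|\ell'|\ge\theta)\ge2\theta/\lambda-\sqrt{\Delta_t/2}.$$

For an upper bound, split according to whether $|\ell|>\epsilon$. On $\{|\ell|\le\epsilon\}$ use $d\mathbb P/d\mathbb Q\le3$, and apply the first bound in (23) to each of the $J$ values of $f$. Together with (a), this gives

$$\mathbb P(|\ell'|\ge\theta)\le3\Delta_t/\epsilon^2+12\sqrt b\,J\epsilon/\theta.$$

Choose $\epsilon=J^{-1}\min\{1,\theta^2/(12\lambda\sqrt b)\}$. Then $\theta/\lambda\le\sqrt{\Delta_t/2}+3\Delta_t/\epsilon^2$. One of the two terms on the right is at least $\theta/(2\lambda)$. In either case $\Delta_t\ge c_1J^{-2}$. ∎

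### C. Proof of the Upper Bound in Theorem V.3

The loss never exceeds $\mathcal C^{FB}(\kappa)$, so it suffices to treat large $r$.

*1) One block.* Apply Lemma III.1 with horizon $N$ and $H=0$, so that $\Phi=0$. It gives a Gaussian vector $\Xi\in\mathbb R^{Np}$. For the inputs $A_j=D^\#\Xi_j$ from the zero state, write

$$\sum_{j<N}\mathbf E|A_j-\Gamma X_j|_\Psi^2=\beta_0+\beta_1,$$

where $\beta_0$ is the contribution of the noise and $\beta_1$ that of $\Xi$. By (9) and Lemma III.1(b), $\beta_0+\beta_1\le N(\kappa-\kappa_{\min})$. Also $\beta_1>0$, because $\operatorname{Cov}\Xi_0=S-K_V\ne0$.

*2) The code.* Each codeword is a concatenation of independent copies $\Xi^{(t)}$ of $\Xi$, scaled by $\sqrt{1-\eta}$ and cut to length $n$. At the start of block $t$, both terminals hold an estimate $\hat X_t$ of $X_{tN}$, with $\hat X_0=0$. The encoder sends

$$A_{tN+j}=\Gamma C_\Gamma^j\hat X_t+\sqrt{1-\eta}\,D^\#\Xi_j^{(t)},\qquad0\le j<N.$$

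After subtracting $D\Gamma C_\Gamma^j\hat X_t$ from $Y_{tN+j}$, the decoder has the codeword plus $V$. Thus Lemma III.2 applies.

In what follows, expectations include the random codebook. Let $e_t=X_{tN}-\hat X_t$. Let $X^\circ_{t,j}$ be the response from the zero state to the codeword and noise of block $t$. Then

$$X_{tN+j}=C_\Gamma^j\hat X_t+C^je_t+X_{t,j}^\circ,$$

$$A_{tN+j}-\Gamma X_{tN+j}=\big(\sqrt{1-\eta}\,D^\#\Xi_j^{(t)}-\Gamma X_{t,j}^\circ\big)-\Gamma C^je_t.$$

The bracket is centered and independent of $e_t$. Hence

$$\sum_{j<N}\mathbf E|A_{tN+j}-\Gamma X_{tN+j}|_\Psi^2\le N(\kappa-\kappa_{\min})-\eta\beta_1+c\,\mathbf E|e_t|^2. \tag{24}$$

*3) The quantizer.* In this step $|\cdot|$ is the maximum norm, and $a=\max\{1,\|C^N\|\}$ in the induced norm. Just before block $t\ge1$, the receiver quantizes $\xi_t=X_{tN}-C_\Gamma^N\hat X_{t-1}$ to $\hat\xi_t$. Both terminals set $\hat X_t=C_\Gamma^N\hat X_{t-1}+\hat\xi_t$. With $\xi_0=\hat\xi_0=0$,

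$$e_t=\xi_t-\hat\xi_t,\qquad \xi_{t+1}=C^Ne_t+\omega_t,\qquad \omega_t=X_{t,N}^\circ.$$

The vectors $\omega_t$ are Gaussian, with fourth moments bounded uniformly in $t$ and $\eta$.

Let $\nu$ be the largest even integer with $2\nu^m\le e^{Nr}$. Divide $(-1,1)$ into $\nu$ equal intervals, and pull them back to $\mathbb R$ by $u\mapsto u/(1+|u|)$. Represent each cell by its endpoint nearest to zero. The derivative of this map is $(1+|u|)^{-2}$, so the error at $u$ is at most $\min\{|u|,2(1+|u|)^2/\nu\}$.

Apply this quantizer to each coordinate of $\xi_t/\sigma_t$ and multiply the result by $\sigma_t$, where $\sigma_t\ge1$ is a shared scale. Then

$$|e_t|\le\min\Big\{|\xi_t|,\ \frac{2\sigma_t}\nu\Big(1+\frac{|\xi_t|}{\sigma_t}\Big)^2\Big\}. \tag{25}$$

Start from $\sigma_0=1$. One further bit tells the encoder whether $|\xi_t|>4a\sigma_t$. If so, set $\sigma_{t+1}=6a^2\sigma_t$. Otherwise set $\sigma_{t+1}=\max\{1,\sigma_t/2\}$. One of $2\nu^m$ symbols is sent every $N$ slots, so the link belongs to $\mathrm{Dig}(r)$.

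Put $\Upsilon_t=\sigma_t^2+|\xi_t|^4/\sigma_t^2$, and note that $|\xi_{t+1}|^4\le8a^4|e_t|^4+8|\omega_t|^4$. If $|\xi_t|>4a\sigma_t$, the first bound in (25) gives

$$\Upsilon_{t+1}\le\Big(\frac{36}{256}+\frac8{36}\Big)\frac{|\xi_t|^4}{\sigma_t^2}+8|\omega_t|^4.$$

Otherwise $|e_t|\le2\sigma_t(1+4a)^2/\nu$, and for all sufficiently large $\nu$,

$$\Upsilon_{t+1}\le1+\frac{\sigma_t^2}4+\frac{32a^4|e_t|^4}{\sigma_t^2}+8|\omega_t|^4\le1+\frac{\sigma_t^2}2+8|\omega_t|^4.$$

In both cases $\Upsilon_{t+1}\le\Upsilon_t/2+1+8|\omega_t|^4$. So $\mathbf E\Upsilon_t$ is bounded uniformly in $t$, $\eta$ and large $\nu$. By (25),

$$\mathbf E|e_t|^2\le32\nu^{-2}\,\mathbf E\Upsilon_t\le c\nu^{-2}.$$

*4) Cost and rate.* Choose $\eta=c_2\nu^{-2}$, with $c_2$ so large that the last two terms of (24) sum to at most $-\eta\beta_1/2$. For large $r$ one has $\eta\le1/2$. By (9), the mean cost is at most $n(\kappa-\eta\beta_1/(4N))$ for all large $n$, since an incomplete last block contributes $O(1)$.

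By Markov's inequality, the codebook satisfies (5) with probability bounded away from zero as $n\to\infty$. Lemma III.2 therefore provides codes satisfying (5), with vanishing error, at every rate below

$$\mathcal C^{FB}(\kappa)+\frac p2\log(1-\eta)\ \ge\ \mathcal C^{FB}(\kappa)-pc_2\nu^{-2}.$$

Since $\nu\ge c\,e^{Nr/m}$, the upper bound in (21) follows. ∎
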